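# A scalar proof of the fading-memory and spectral decay bounds for reset-gated quantum recurrent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a simpler proof of the weight-independent fading-memory bound of Pawar et al. for recurrent maps that alternate a reset gate with a Pauli re-uploading circuit. Every gate value and rotation angle is treated as a separate variable. The output is then a bounded real function that is affine in each gate value, sinusoidal in each angle, and unaffected by whatever precedes a gate value of zero. The bound follows from these facts and the chain rule, with the original hypotheses and constants. No matrix is differentiated and no trace norm is used. The same facts give the other two theorems of that paper: spectral decay for a constant gate, and unbiased estimation of a ±1-valued observable at bounded expected depth. The spectral bound gains a factor $2/\pi$ and no longer needs integer encoding scales. Examples show that this factor and both constants in the fading-memory bound are optimal over the whole class of maps.

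**Keywords:** quantum channel, fading memory, parameter-shift rule, Fourier spectrum, Lipschitz bound, data re-uploading

## 1 Introduction

A *state* of $n$ qubits is a positive semidefinite matrix of size $d=2^n$ and trace one. Given a reference state $\sigma$, the *reset gate* with value $f\in[0,1]$ acts on states by

$$\mathcal R_f(\rho)=f\rho+(1-f)\sigma. \tag{1.1}$$

Pawar, Devkar, Gabhane, Ambekar, Nivelkar and Bhirud [12] use (1.1) as the forget gate of a quantum recurrent model. Their fading-memory theorem [12, Theorem 5.1] bounds the influence of a past input on the output, uniformly in the trainable unitaries. Its proof differentiates the circuit and the state, and then follows the trace norm of the derivative through the recurrence. The proof given here works with the real-valued output alone.

### 1.1 The map

Let $X_q$ be the Pauli $X$ matrix on qubit $q$, and write

$$R_q(\theta)=\cos(\theta/2)\,I-i\sin(\theta/2)\,X_q$$

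for the corresponding rotation. For encoding scales $\lambda_1,\dots,\lambda_n>0$ and arbitrary unitaries $W_1,\dots,W_L$, put

$$S(x)=\prod_{q=1}^n R_q(\lambda_qx),\qquad U(x)=W_LS(x)\cdots W_1S(x). \tag{1.2}$$

**Definition 1.1** ([12])**.** Let $\varphi\colon\mathbb R\to[0,f_{\max}]$ be of class $C^1$, with $f_{\max}<1$, and let $O$ be self-adjoint. Real inputs $x_1,\dots,x_T$ determine the gate values $f_1=0$ and $f_t=\varphi(x_t)$ for $t\ge2$. The states and the output are

$$\rho_0=\sigma,\qquad \rho_t=U(x_t)\,\mathcal R_{f_t}(\rho_{t-1})\,U(x_t)^*,\qquad y_T=\operatorname{Tr}(O\rho_T). \tag{1.3}$$

Since $f_1$ does not depend on $x_1$, the factor $\varphi'(x_s)$ below stands for $0$ when $s=1$.

### 1.2 Results

Write $\|O\|$ for the operator norm, and set

$$\Lambda=L\sum_{q=1}^n\lambda_q,\qquad P_s=\prod_{t=s+1}^Tf_t,$$

with empty products equal to $1$. The main result is a new proof of the inequality

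$$\left|\frac{\partial y_T}{\partial x_s}\right|\le\|O\|\,P_s\,\bigl(\Lambda+2|\varphi'(x_s)|\bigr)$$

for every map of Definition 1.1 (Theorem 5.1). The whole argument consists of Lemma 2.1, which is read off from the definition; Lemma 3.1, which uses that an affine function vanishing at zero is linear; and one application of the chain rule.

The other theorems of [12] and its truncation bound follow from the same lemmas. The three theorems keep their original numbers, and Table 1 compares the proofs. No result of [12] is assumed. Proposition 7.1 determines the best constants over the class, a question left open in [12, Section 9].

**Table 1** What each proof uses.

| Result | In [12] | Here, after Lemma 2.1 |
|---|---|---|
| Fading memory (Theorem 5.1) | Spectrum of the encoding generator, matrix Leibniz rule, bound on the derivative of $U$, derivative of the state, trace-norm Hölder inequalities, propagation in trace norm | Lemma 3.1, chain rule |
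| Spectral decay for a constant gate (Theorem 4.1) | Renewal representation, partial sums of its weights, spectral projections, Fourier integral | Lemma 3.1, Fourier integral |
| Truncation (Corollary 5.2) | Renewal representation for two runs, comparison of their weights | Lemma 3.1 |
| Estimation when $O^2=I$ (Theorem 6.1) | Renewal representation by induction, partial sums of weights, tail-sum formula, Hoeffding's inequality | Independent coins, Hoeffding's inequality |

### 1.3 Relation to earlier work

*Angles as separate variables.* The sinusoidal dependence of an expectation value on one rotation angle is well known; see Ostaszewski, Grant and Benedetti [11]. Gil Vidal and Theis [4] treat the occurrences of an input as independent angles and recover the frequency set by substitution. That device is borrowed here, and the proof of Theorem 4.1(i) and (iii) is their argument. See also Schuld, Sweke and Meyer [14].

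*Shift rules and Lipschitz bounds.* Writing the derivative in an angle as a difference of two values is the parameter-shift rule [7, 10, 13]. Meyer, Borregaard and Eisert [8] give the analogue for a mixture of two channels. Shift rules have been applied to recurrent circuits [17] and used in Lipschitz estimates for trainable parameters [5, 16]. The input Lipschitz bound of Berberich et al. [1] concerns non-recurrent circuits and, like [12], proceeds by differentiating the unitary.

*Resets.* Geometric forgetting under resets appears in Chen, Nurdin and Yamamoto [2], who also sample the resets classically. Lemma 3.1 is a scalar form of this familiar property. The proof of Theorem 6.1 is the standard last-renewal argument [3, 18] and is included for completeness.

*Fourier coefficients.* Coefficient bounds for non-recurrent circuits are given in [9, 15]. The constant $2/\pi$ for bounded real functions is classical, as are the Fejér means of the square wave that underlie the last example in Section 7.

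The ingredients are therefore known. The contribution is their combination, which removes the operator estimates from the fading-memory theorem and derives the spectral and truncation bounds from the same lemma. The proof in [12] is the only earlier proof of that theorem known to the author.

**Remark 1.2** (Scope)**.** The numerical and hardware experiments of [12], and its remarks on classical models, are not revisited.

## 2 Preliminaries

Run the recurrence (1.3) with freely chosen parameters. At step $t$, allow any gate value $f_t\in[0,1]$, and give the rotation of qubit $q$ in layer $l$ its own angle $\theta_{t,l,q}\in\mathbb R$. Call these the *variables of step $t$*, and let $F$ be the resulting value of $\operatorname{Tr}(O\rho_T)$.

The real function $F$ is smooth, being a polynomial in the gate values and in the sines and cosines of the half-angles. By construction,

$$y_T=F\quad\text{at}\quad f_1=0,\quad f_t=\varphi(x_t)\ \ (t\ge2),\quad\theta_{t,l,q}=\lambda_qx_t. \tag{2.1}$$

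**Lemma 2.1.** *The function $F$ has the following properties.*

*(a) $|F|\le\|O\|$.*

*(b) With all other variables fixed, $F$ has the form $a+bf_t$ in a gate value $f_t$, and the form $a+b\cos\theta+c\sin\theta$ in an angle $\theta$.*

*(c) If $f_t=0$, then $F$ does not depend on the variables of steps before $t$.*

*Proof.* (a) Every operation sends states to states, so $F$ is a weighted average of the eigenvalues of $O$.

(b) Each variable occurs in exactly one operation, whose result is $f_t\rho+(1-f_t)\sigma$ or $R_q(\theta)\rho R_q(\theta)^*$. The entries of this matrix have the stated form, in the second case because they are quadratic forms in $\cos(\theta/2)$ and $\sin(\theta/2)$. All later operations, including the final trace, are affine in these entries.

(c) $\mathcal R_0(\rho)=\sigma$ for every $\rho$. □

## 3 The forgetting lemma

**Lemma 3.1.** *At two points that differ only in variables of steps $1,\dots,s$, the values of $F$ differ by at most $2\|O\|P_s$.*

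*Proof.* Regard the difference as a function $D$ of the shared gate values $f_{s+1},\dots,f_T$. By Lemma 2.1(b) it is affine in each of them, and by (c) it vanishes when any one of them is $0$. It is therefore linear in each, so

$$D(f_{s+1},\dots,f_T)=f_{s+1}\cdots f_T\,D(1,\dots,1).$$

By (a), $|D(1,\dots,1)|\le2\|O\|$. □

## 4 Spectral structure

This section is not needed for Theorem 5.1. Put

$$\Omega=\Bigl\{\sum_{l=1}^L\sum_{q=1}^n\kappa_{l,q}\lambda_q:\ \kappa_{l,q}\in\{-1,0,1\}\Bigr\}.$$

**Theorem 4.1** (Frequency support and decay)**.** *Suppose that $\varphi\equiv f\in[0,1)$. For $1\le s\le T$, let $h(u)$ be the output when $x_s=u$ and the other inputs are held fixed. For arbitrary positive scales $\lambda_q$:*

*(i) $h(u)=\sum_{\omega\in\Omega}c_\omega e^{i\omega u}$, with $c_{-\omega}=\overline{c_\omega}$;*

*(ii) every nonzero $\omega\in\Omega$ satisfies*

$$|c_\omega|\le\frac2\pi\,f^{\,T-s}\|O\|; \tag{4.1}$$

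*(iii) as a function of $x\in\mathbb R^T$, the output is a linear combination of the exponentials $e^{i\nu\cdot x}$ with $\nu\in\Omega^T$.*

*Proof.* (i) and (iii). The gate values are fixed. By Lemma 2.1(b), $F$ is a combination of $1,e^{i\theta},e^{-i\theta}$ in any one angle $\theta$. The coefficients are fixed linear combinations of the values of $F$ at $\theta=0,\pi/2,\pi$, so they have the same form in each remaining angle. Expanding in one angle after another gives

$$F=\sum_{\kappa\in\{-1,0,1\}^{TLn}}a_\kappa\exp\Bigl(i\sum_{t,l,q}\kappa_{t,l,q}\theta_{t,l,q}\Bigr).$$

Substituting $\theta_{t,l,q}=\lambda_qx_t$ yields (iii) and the expansion in (i).

Let $M[g]=\lim_{A\to\infty}A^{-1}\int_0^Ag(u)\,du$. Since $M[e^{i\omega u}]=0$ for real $\omega\ne0$, one has $c_\omega=M[h(u)e^{-i\omega u}]$. As $h$ is real, $c_{-\omega}=\overline{c_\omega}$.

(ii) By Lemma 3.1, the values of $h$ lie in an interval of length $2f^{T-s}\|O\|$. Let $m$ be its midpoint and write $c_\omega=|c_\omega|e^{i\eta}$. Subtracting $m$ from $h$ leaves $c_\omega$ unchanged, so

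$$|c_\omega|=M\bigl[(h(u)-m)\cos(\omega u+\eta)\bigr]\le f^{T-s}\|O\|\,M\bigl[\,|\cos(\omega u+\eta)|\,\bigr].$$

The last mean equals $2/\pi$. □

In [12], part (ii) is stated for integer scales and with constant $1$.

## 5 Fading memory

**Theorem 5.1** (Weight-independent fading Lipschitz bound)**.** *For every map of Definition 1.1 and every $1\le s\le T$,*

$$\left|\frac{\partial y_T}{\partial x_s}\right|\le\|O\|\,P_s\,\bigl(\Lambda+2|\varphi'(x_s)|\bigr), \tag{5.1}$$

*whatever the unitaries $W_1,\dots,W_L$. If $|\varphi'|\le L_\varphi$, then for all $T$,*

$$\sum_{s=1}^T\left|\frac{\partial y_T}{\partial x_s}\right|\le\|O\|(\Lambda+2L_\varphi)\sum_{s=1}^TP_s\le\frac{\|O\|(\Lambda+2L_\varphi)}{1-f_{\max}}. \tag{5.2}$$

*Proof.* The derivative of $a+bf$ is its increment from $0$ to $1$. The derivative of $a+b\cos\theta+c\sin\theta$ is half its increment from $\theta-\pi/2$ to $\theta+\pi/2$. By Lemma 2.1(b), the chain rule applied to (2.1) therefore reads

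$$\frac{\partial y_T}{\partial x_s}=\sum_{l=1}^L\sum_{q=1}^n\frac{\lambda_q}{2}\Bigl[F\Bigr]_{\theta_{s,l,q}=\lambda_qx_s-\pi/2}^{\theta_{s,l,q}=\lambda_qx_s+\pi/2}+\varphi'(x_s)\Bigl[F\Bigr]_{f_s=0}^{f_s=1}. \tag{5.3}$$

Each bracket is the increment of $F$ in one variable of step $s$, with the others held as in (2.1). By Lemma 3.1 its modulus is at most $2\|O\|P_s$. The moduli of the coefficients sum to $\Lambda/2+|\varphi'(x_s)|$, which proves (5.1). Summing over $s$ and using $P_s\le f_{\max}^{T-s}$ gives (5.2). □

The last bracket in (5.3) also controls truncation. For $1\le K\le T$, let $y_T^{(K)}$ be the output of the map when it is started from $\sigma$ and given only the last $K$ inputs.

**Corollary 5.2** (Truncation; [12, Corollary 5.4])**.** *For every map of Definition 1.1,*

$$\bigl|y_T-y_T^{(K)}\bigr|\le2\|O\|\prod_{t=T-K+1}^Tf_t\le2\|O\|f_{\max}^K.$$

*Proof.* Put $s=T-K+1$. Starting afresh at step $s$ amounts to replacing $f_s$ by $0$. Since $F$ is affine in $f_s$, the difference $y_T-y_T^{(K)}$ is $f_s$ times the last bracket in (5.3). Its modulus is thus at most $2\|O\|f_sP_s$. □

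## 6 Unbiased estimation with bounded expected depth

For $1\le k\le T$, put $w_k=(1-f_k)P_k$. Let $\rho_{k:T}$ be the state obtained from $\sigma$ by applying $U(x_k),\dots,U(x_T)$ in turn, without resets.

**Theorem 6.1** (Horizon sampling)**.** *The weights $w_k$ form a probability vector. Suppose that $O^2=I$. In each of $N$ independent trials, draw $k$ with probability $w_k$ and measure $O$ on $\rho_{k:T}$. Let $\widehat y$ be the mean of the outcomes. Then:*

*(i) $\mathbb E[\widehat y]=y_T$;*

*(ii) $\mathbb P(|\widehat y-y_T|\ge\varepsilon)\le2e^{-N\varepsilon^2/2}$ for every $\varepsilon>0$;*

*(iii) the expected number of step unitaries in a trial is $\sum_{m=1}^TP_m\le(1-f_{\max})^{-1}$.*

*Proof.* Take independent $B_t\in\{0,1\}$ with $\mathbb E[B_t]=f_t$. Since $B_1=0$, there is a last index $k$ with $B_k=0$. Its law is $\mathbb P(k=j)=(1-f_j)P_j=w_j$.

(i) With the angles of (2.1) and gate values $B_1,\dots,B_T$, the function $F$ equals $\operatorname{Tr}(O\rho_{k:T})$, the expected outcome given $k$. Because $F$ is affine in each gate value, averaging over one $B_t$ at a time replaces it by $f_t$. The overall expectation is therefore $y_T$.

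(ii) Hoeffding's inequality [6] states that the mean of $N$ independent variables with values in $[-1,1]$ deviates from its expectation by at least $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/2}$. It applies because the outcomes are $\pm1$.

(iii) The unitary $U(x_m)$ is used exactly when $B_{m+1}=\dots=B_T=1$. This has probability $P_m\le f_{\max}^{T-m}$. Sum over $m$. □

## 7 Sharpness of the constants

**Proposition 7.1.** *Suppose that $\alpha,\beta,\gamma$ are constants such that*

$$\left|\frac{\partial y_T}{\partial x_s}\right|\le\|O\|P_s\bigl(\alpha\Lambda+\beta|\varphi'(x_s)|\bigr)$$

*for all maps of Definition 1.1 and all inputs, and $|c_\omega|\le\gamma f^{T-s}\|O\|$ for all $\omega\ne0$ in every instance of Theorem 4.1. Then $\alpha\ge1$, $\beta\ge2$ and $\gamma\ge2/\pi$.*

*Proof.* Throughout, take $W_l=I$ and $\sigma=|0\rangle\langle0|^{\otimes n}$, so that $U(0)=I$. If the gate is a constant $f\in(0,1)$ and all inputs except $x_s=u$ vanish, then (1.3) gives

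$$\rho_T=f^{T-s}\,U(u)\sigma U(u)^*+(1-f^{T-s})\,\sigma. \tag{7.1}$$

*The constant $\alpha$.* Take $n=1$ and $O=\operatorname{diag}(1,-1)$. Then $U(u)=R_1(\Lambda u)$, and (7.1) gives

$$y_T=f^{T-s}\cos(\Lambda u)+1-f^{T-s}.$$

Equality holds in (5.1) at $\Lambda u=\pi/2$, so $\alpha\ge1$.

*The constant $\beta$.* Keep this $n$ and $O$, choose a gate with $\varphi'(0)\ne0$, and let $T=s=2$ and $x_1=\pi/\Lambda$. Then $\rho_1=|1\rangle\langle1|$ and

$$y_2=\bigl(1-2\varphi(x_2)\bigr)\cos(\Lambda x_2).$$

The derivative at $x_2=0$ is $-2\varphi'(0)$ for every $\Lambda>0$. Letting $\Lambda\to0$ shows that $\beta\ge2$.

*The constant $\gamma$.* Take $L=1$ and $\lambda_q=2^{q-1}$. Use the product basis of $X$ eigenvectors, numbered by $j=\sum_qb_q2^{q-1}\in\{0,\dots,d-1\}$, where $b_q=0$ for $|+\rangle$ and $b_q=1$ for $|-\rangle$. In this basis the $(j,k)$ entry of $U(u)\sigma U(u)^*$ is $e^{i(j-k)u}/d$. Define

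$$O_{kj}=\frac1{2\pi}\int_0^{2\pi}\operatorname{sgn}(\cos\tau)\,e^{i(j-k)\tau}\,d\tau.$$

For a unit vector $v$,

$$v^*Ov=\frac1{2\pi}\int_0^{2\pi}\operatorname{sgn}(\cos\tau)\Bigl|\sum_jv_je^{ij\tau}\Bigr|^2d\tau\in[-1,1].$$

Hence $O$ is self-adjoint and $\|O\|\le1$. Each of the $d-1$ entries with $j-k=1$ equals $2/\pi$, so (7.1) gives

$$c_1=\frac2\pi\,(1-2^{-n})\,f^{T-s}.$$

Letting $n\to\infty$ shows that $\gamma\ge2/\pi$. □

The proposition concerns constants valid for the whole class. Smaller constants may hold for a particular circuit or observable.

## 8 Concluding remarks

Identity (5.3) accounts for each term of the fading-memory bound. Every rotation contributes its scale $\lambda_q$, the gate contributes $2|\varphi'|$, and every later gate multiplies the total by its own value.

The trainable unitaries enter only through Lemma 2.1, and there only as affine maps that send states to states. The proofs of Theorem 4.1, Theorem 5.1 and Corollary 5.2 therefore apply unchanged when each conjugation by $W_l$ is replaced by any quantum channel that does not depend on the inputs.
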